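# Formally Verified Exploration with a Near-Minimal Number of Shields

Claude

*Autonomous unpublished manuscript*

## Abstract

In formally verified exploration, a symbolic shield guards an unverified neural policy while it learns. Replacing the shield during training improves the policy, but can dominate the training time. We determine, up to logarithmic factors, how many shields are needed when the worst-case model is linear and the constraints and costs are convex. Let $d$ be the number of state and action variables, and $\rho$ the safety margin of the initial policy. To reach error $\epsilon$, $\tilde\Theta(\sqrt d/(\rho\epsilon))$ shields of polynomial size are necessary and sufficient. For sums of stage costs, the dependence on $d$ is $\tilde\Theta(d^{1/3})$. The upper bounds use linear fallback controllers and ellipsoidal invariants whose shape is certified once. They are polylogarithmic in the horizon and independent of the size of the policy class. The lower bounds hold for every representation of invariants, including neural ones. In particular, a static shield can require size $2^{\Omega(d)}$.

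## 1 Introduction

A reinforcement learning agent on a physical system may have to satisfy hard constraints in every training episode. Shielding provides this guarantee. A monitor checks each proposed action against a verified invariant, and a fallback controller takes over when the check fails [2, 3].

Early methods fixed the shield before training. Anderson, Verma, Dillig and Chaudhuri [1] observed that this can keep the learner away from good policies. Their method, REVEL, alternates neural training with the synthesis of new shields. It beats a static shield on several benchmarks, but on eight of ten it spends between 73% and 97% of its time on synthesis.

That work leaves open whether updates are necessary at all, since a more expressive static shield might do as well. It also leaves open how many are needed. Its analysis projects onto the safe policies after every gradient step, takes order $1/\epsilon^2$ steps, and retains an error proportional to the probability of intervention.

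We answer both questions for linear worst-case models with convex constraints and costs. In the table, $N$ is the size of the language in which invariants are written.

| Cost | Ellipsoidal shields that suffice | Shields needed in any language |
|---|---|---|
| Convex in the trajectory | $\tilde O\big(\sqrt d/(\rho\epsilon)\big)$ | $\tilde\Omega\big(\sqrt{d/\log N}/(\rho\epsilon)\big)$ |
| Sum of convex stage costs, with $\rho,\epsilon$ fixed | $\tilde O(d^{1/3})$ | $\tilde\Omega\big((d/\log N)^{1/3}\big)$ |

Our main algorithm, CARRY, keeps the lift, update and project steps of REVEL. It also carries the projection error into the next round, and doubles the imitation weight wherever that error becomes large. Average-case imitation then keeps the network near a verified policy at all time steps simultaneously, with high probability.

The lower bounds rest on a generalization argument. A small invariant that satisfies many random constraints also satisfies most constraints that were never imposed. It therefore excludes most of the extreme safe actions, and the cost can be arranged to reveal the useful ones one shield at a time.

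We make three contributions. The first is a pair of algorithms that attain the upper bounds above. The second is the matching lower bounds. The third is a nearly exact trade-off for trajectory costs: for fixed $\rho$ and $\epsilon$, a learner with $K$ shields needs size $\exp(\tilde\Theta(d/K^2))$, up to polynomial factors.

## 2 Preliminaries

**Safe Exploration.** An episode has steps $t=0,\dots,H-1$. The known worst-case model is
$$s_0=\omega_0,\qquad s_{t+1}=A_ts_t+B_ta_t+\omega_{t+1},\qquad \omega_t\in W_t .$$
We write $x_t=(s_t,a_t)\in\mathbb R^d$, with $d\ge2$. A trajectory is *safe* if $x_t\in C_t$ for all $t$. Each $C_t$ is a known compact convex set with nonempty interior. The sets $W_t$ are arbitrary. The *scenario* $\omega$ is drawn from an unknown distribution that does not depend on the actions.

The agent can recover $\omega_0,\dots,\omega_t$ from its history. We therefore identify a policy with the measurable, causal map $\omega\mapsto x(\omega)$ that it induces. A policy is safe if its trajectory is safe in every scenario allowed by the model. Convex combinations are taken in this representation, and they preserve safety.

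The unknown cost $c(x,\omega)$ is convex in $x$ and lies in $[0,1]$ on safe trajectories. We set $J(x)=\mathbb E\,c(x(\omega),\omega)$. We say that $c$ is a *sum of stage costs* if $c=\sum_t\gamma_tc_t(x_t)$, with convex $c_t:C_t\to[0,1]$ and known weights $\gamma_t\ge0$ summing to one. This includes normalized discounted costs.

As in [1], the learner competes with a class $\mathcal G$ of verified policies. We allow any convex class of safe policies, such as the safe affine disturbance-feedback policies [5]. A safe policy is *$\epsilon$-optimal* if its cost is at most $\inf_{\mathcal G}J+\epsilon$. The learner is given $g^0\in\mathcal G$ with *margin* $\rho>0$:
$$g^0_t(\omega)+\rho\,(C_t-C_t)\subseteq C_t\qquad\text{for all }t,\omega. \tag{1}$$

**Formal Verification.** A *shield* consists of sets $\phi_t(\omega)\subseteq C_t$, depending only on $\omega_0,\dots,\omega_t$, and a fallback controller. The sets must be inductive: at $t=0$, and whenever $x_{t-1}\in\phi_{t-1}$, the fallback supplies an action with $x_t\in\phi_t$. The monitor executes the network's action if it gives $x_t\in\phi_t$, and calls the fallback otherwise. The combined policy is safe for every network.

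The learner works in *rounds*. In each round it deploys one shield and runs episodes under it. Each episode reveals the scenario and local information about the cost at the trajectory taken, such as its value and subgradients. We count the number $K$ of rounds, so static shielding has $K=1$.

**Definition 1.** A *language* is a family $\mathcal L$ of subsets of $\mathbb R^d$. A shield belongs to $\mathcal L$ if all its sets $\phi_t(\omega)$ do. The *size* of $\mathcal L$ is the VC dimension of the family $\{\Pi:\phi\subseteq\Pi\}$, $\phi\in\mathcal L$, where $\Pi$ ranges over closed half-spaces.

If every member has an $N$-bit description, the size is at most $N$. The description may encode a piecewise linear predicate, a polynomial, a network or any other program. The definition also handles real parameters. By the VC bound for intersections [6], ellipsoids have size $O(d^2)$, and polytopes with $n$ vertices have size $O(dn\log n)$.

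## 3 Learning Algorithm

Let $X$ be the space of trajectories for the scenario $\omega=0$. We call its elements *deviations*, since two trajectories for the same scenario differ by an element of $X$. For $S\subseteq X$, let $S_t=\{v_t:v\in S\}$. Define
$$D=\{v\in X:\ v_t\in C_t-C_t\text{ for all }t\}.$$
The algorithm uses a centered ellipsoid $E\subseteq X$, constructed in Section 3.1, such that
$$E_t\subseteq D_t\subseteq\kappa E_t\qquad\text{for all }t. \tag{2}$$
We write $|v_t|$ for the Euclidean norm on $X_t$ whose unit ball is $E_t$.

Put $\mathcal U=\mathcal G-g^0$. Every $u\in\mathcal U$ takes values in $D$, so $|u_t|\le\kappa$. The neural class $\mathcal V$ may be any convex class of causal, $X$-valued maps that contains $\mathcal U$ and satisfies $|v_t(\omega)|\le\kappa$. This bound can be enforced at run time, so members of $\mathcal V$ need no verification.

Let $M=5\kappa(L+1)/\rho$ and $K=\lceil 8(M+3)/\epsilon\rceil$, where $L$ is the least positive integer for which $2^L\ge 8HK/\epsilon$.

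> **Algorithm 1: CARRY**
>
> Set $u^0=0$, $e=0$, and $n_t=0$ for all $t$. For $k=1,\dots,K$:
>
> 1. LIFT: deploy the shield $\phi^k$.
> 2. UPDATE: $v^k\leftarrow\arg\min_{v\in\mathcal V}\ F_k(v)+\frac12\|v-u^{k-1}+e\|^2$.
> 3. PROJECT: $u^k\leftarrow\arg\min_{u\in\mathcal U}\ \frac12\|v^k+e-u\|^2$.
> 4. Set $e\leftarrow e+v^k-u^k$.
> 5. Wherever $|e_t(\omega)|>3\kappa$, reset $e_t(\omega)$ to $0$ and add one to $n_t(\omega)$.
>
> Return the policy $f^K[v^K]$, guarded by $\phi^K$.

**LIFT.** The shield is centered on an average of verified policies:
$$g^k=g^0+\frac{u^1+\dots+u^{k-1}}{M+k},\qquad \theta_k=\frac{M+1}{M+k},\qquad \phi^k_t=g^k_t+\theta_k\rho E_t .$$
The neural policies available in this round are
$$f^k[v]=g^0+\frac{v^1+\dots+v^{k-1}+v}{M+k},\qquad v\in\mathcal V .$$

**UPDATE.** Let $\Omega_k$ be the set of scenarios in which all $n_t\le L$ at the start of round $k$. The objective and the weighted seminorm are
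$$F_k(v)=(M+k)\,\mathbb E\big[\mathbf 1_{\Omega_k}\,c(f^k[v](\omega),\omega)\big],\qquad \|v\|^2=\frac1{\kappa^2H}\,\mathbb E\sum_t2^{n_t}|v_t|^2 .$$
For an observed scenario, the learner computes $e$ and $n_t$ by evaluating its earlier iterates. This step never calls the verifier.

**PROJECT.** The learner fits a verified policy to the network, corrected by $e$, using weighted least squares. This is the only step that accesses $\mathcal G$.

### 3.1 Instantiation with Linear Shields

The first lemma makes verification incremental. Once the shape of the invariant has been certified, moving it requires only a safe center.

**Lemma 1.** *Let $0\in S\subseteq X$, with $S_t\subseteq D_t$ for all $t$. For every safe policy $g$ and $\theta\in[0,1]$, the sets $(1-\theta)g_t+\theta g^0_t+\theta\rho S_t$ form a shield. If $S$ is a centered ellipsoid, the fallback is the action of the center plus a linear function of the state error.*

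It remains to find one ellipsoid that approximates every $D_t$. Applying John's theorem [7] to $D$ would lose a factor $\sqrt{dH}$. Applying it separately at each step need not give inductive sets. The next lemma uses the dynamics to avoid both problems.

**Lemma 2.** *There is a centered ellipsoid $E\subseteq X$ satisfying (2) with $\kappa=2(1+\lceil\log_2H\rceil)\sqrt d$.*

Appendix A proves both lemmas.

### 3.2 Theoretical Analysis

We treat the two convex programs in each round as subroutines and allow them to be inexact. A round is *$\xi$-accurate* if, for all $v\in\mathcal V$ and $u\in\mathcal U$,
$$F_k(v^k)-F_k(v)\le\langle v^k-u^{k-1}+e,\ v-v^k\rangle+\xi,\qquad \langle v^k+e-u^k,\ u-u^k\rangle\le\xi. \tag{3}$$
Here $e$ has its value from the start of the round. We assume $0<\epsilon<1$ and $\xi=\epsilon/8$. Minimizing both objectives to within $\xi^2/(12K)$ guarantees (3).

**Lemma 3.** *In every scenario of $\Omega_k$, the monitor accepts all actions of $f^k[v]$, for every $v\in\mathcal V$. Moreover, $\Pr[\Omega_k]\ge1-\epsilon/8$.*

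Thus $F_k$ involves only trajectories that the current shield permits.

**Theorem 1.** *CARRY is safe in every episode and scenario, and returns an $\epsilon$-optimal policy. It uses*
$$K=O\!\left(\frac{\sqrt d}{\rho\epsilon}\,\log(2H)\,\log\frac{dH}{\rho\epsilon}\right)$$
*ellipsoidal shields and one projection per shield. The symbolic policy $(g^K+\theta_Kg^0)/(1+\theta_K)\in\mathcal G$ is also $\epsilon$-optimal.*

The intervention probability, which is bounded by assumption in [1], is controlled here by the algorithm. The cost need not be smooth or Lipschitz.

Larger shields reduce the number of rounds, if the learner may optimize over $\mathcal G$ within a round.

**Theorem 2.** *There is an absolute constant $b$ such that, for $(dH)^{b}\le N\le d^d$, an $\epsilon$-optimal policy can be learned with $O\big(\frac1{\rho\epsilon}\sqrt{d\log d/\log N}\big)$ shields from a language of polytopes of size at most $N$.*

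For sums of stage costs, it pays to center the shield on a prediction of the next policy. For this result we idealize exploration within a round. The learner obtains the scenario distribution, and the stage costs and their subgradients on the sets $\phi_t(\omega)$. The matching lower bound grants the same information.

**Theorem 3.** *For sums of stage costs, an $\epsilon$-optimal policy can be learned with $O\big((d\log^2(2H))^{1/3}/(\rho\,\epsilon^{4/3})\big)$ ellipsoidal shields.*

The proofs are in Appendix B.

## 4 Lower Bounds

We now ask (1) whether another learner could use fewer shields, and (2) how much a richer language could help. All instances in this section are deterministic, and $\mathcal G$ consists of all safe action sequences. The learner may be randomized and computationally unbounded. It may output any safe policy, whether or not its last shield permits that policy. Below, $b_0>0$ is a small absolute constant and $N\ge1$.

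**Theorem 4.** *Let $\rho\le1/6$, $\epsilon\le1/12$ and $T\ge2$. Let $\mathcal L$ have size at most $N$, where $\log\frac{Nd}{\rho\epsilon}\le b_0d$, and suppose*
$$1\le K\le\frac{b_0}{\rho\epsilon}\sqrt{\frac{d}{\log(Nd/(\rho\epsilon))}} .$$
*There are a linear system with polytopic constraints, an initial policy with margin $\rho$, and a distribution over convex costs with the following property. Every learner that uses at most $K$ shields from $\mathcal L$ and $T$ episodes finds an $\epsilon$-optimal policy with probability at most $1/10$.*

*The horizon is $\mathrm{poly}(d/(\rho\epsilon))\log T$. Alternatively, every $C_t$ can have $O(d)$ facets, with horizon $\mathrm{poly}(Nd/(\rho\epsilon))\log T$.*

**Theorem 5.** *Let $\mathcal L$ have size at most $N$, and suppose $1\le K\le b_0(d/\log(Nd))^{1/3}$. There are an instance with $H=1$ and $\rho=1/2$, and a distribution over convex stage costs, on which every learner with $K$ shields from $\mathcal L$ has error at least $1/4$ with probability at least $9/10$. This holds even if each round reveals the cost and its subgradients on the whole invariant.*

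**Optimality.** For languages of polynomial size, Theorem 4 matches Theorem 1 in $d$, $\rho$ and $\epsilon$, up to logarithms. Theorem 5 likewise matches Theorem 3 in $d$. The episode limit in Theorem 4 leaves room for our algorithms. On a deterministic instance, a cutting-plane method implements each round with polynomially many episodes, while the horizon grows only with $\log T$.

**Size versus Adaptivity.** When $(dH/(\rho\epsilon))^{b}\le N$ and Theorem 4 applies, it matches Theorem 2 within a factor $O(\sqrt{\log d})$. For fixed $\rho$ and $\epsilon$, it forces
$$N\ge \exp(\Omega(d/K^2))/\mathrm{poly}(d).$$
Hence any constant number of shields can require exponential size, on instances that $\tilde O(\sqrt d)$ ellipsoidal shields solve.

The proofs are in Appendix C.

## 5 Related Work

The closest work is REVEL [1], which builds on imitation-projected policy gradients [4]. We know of no earlier bound relating the size of shields to the number of times they must change. Three lines of work are relevant.

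**Static and Adaptive Shields.** Precomputed shields appear in [2, 3]. Predictive filters [8] and rollout-based filters [9] represent the invariant implicitly, through a computation at run time. Brorholt et al. [10] update a probabilistic shield as a model is learned. In our lower bounds the model is known exactly, and updates are forced by the limited size of the shield.

**Invariants and Convex Approximation.** Lemma 1 uses the superposition principle behind tube-based control [11]. Ellipsoidal inner approximations of safe sets are a standard tool [12]. Our proof of Lemma 2 uses a hierarchical basis in the spirit of multilevel methods [13]. The polytope approximation in Theorem 2 is Barvinok's [14].

**Optimization with Few Projections or Rounds.** Steps 2–4 of CARRY are an alternating-direction iteration with a changing objective [15]. Evaluating the cost at running averages follows [16]. MOPES [17] needs $O(1/\epsilon)$ projections, but works in Euclidean geometry and queries infeasible points. Sherman [18] obtained $1/\epsilon$ rates in $\ell_\infty$ geometry through area convexity, and our doubling rule plays a similar role.

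Theorem 3 uses a standard accelerated scheme [19], and its exponent is that of ball-oracle acceleration [20]. The chain of hidden affine functions in our lower bounds comes from Nemirovski's bound for parallel optimization [21]. There, each round queries finitely many points. Here it explores an entire region from an arbitrary language.

## 6 Conclusion

We have determined how many shields verified exploration needs in linear-convex problems, up to logarithmic factors. Static shields can require exponential size. Small linear shields, updated at the rates above, are nearly as good in the worst case as any language of polynomial size.

The upper bounds do not cover nonconvex constraints such as obstacles, or general piecewise linear models. They also count shields, leaving the sample complexity of each round to the subroutines. The hard instances have more constraints in total than the size of the language. This is unavoidable up to polynomial factors, because a filter that stores the whole problem is static and exact. For stage costs, the optimal dependence on $\rho$, $\epsilon$ and superpolynomial $N$ remains open.

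## Broader Impact

These results can help designers decide how much verification to budget for training. The safety guarantee is only as reliable as the worst-case model and the constraints that the user supplies.

## Appendix A: Constructing the Shields

**Proof of Lemma 1.** Write $\bar g=(1-\theta)g+\theta g^0$. A point of the invariant at time $t$ has the form
$$\bar g_t+\theta\rho v_t=(1-\theta)g_t+\theta(g_t^0+\rho v_t),\qquad v\in S.$$
It lies in $C_t$ by (1) and convexity. By linearity, its successor state is the state component of $\bar g_{t+1}+\theta\rho v_{t+1}$. The action component of that point is therefore a valid fallback. At $t=0$, take $v=0$.

If $S_t$ is a centered ellipsoid, choose the vector of least ellipsoidal norm with the required state component. This vector depends linearly on that component. ∎

The shields $\phi^k$ have this form, with $g$ the average of $g^0+u^1,\dots,g^0+u^{k-1}$. For $k=1$, we have $\theta_1=1$.

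**Proof of Lemma 2.** Let $\ell=1+\lceil\log_2H\rceil$. The set $D$ is a symmetric convex body in $X$, so
$$\Gamma=\{(t,p):\ p\in X_t,\ \max_{v\in D}p^\top v_t=1\}$$
is compact. For a positive semidefinite matrix $\Sigma$ with range in $X$, let $\Sigma_t$ be its $t$-th diagonal block. Let $\mathcal S$ be the convex set of such matrices with $p^\top\Sigma_tp\ge1$ on $\Gamma$.

It suffices to find $\Sigma\in\mathcal S$ with $p^\top\Sigma_tp\le\kappa^2$ on $\Gamma$. Comparing support functions then shows that the image of the unit ball under $\Sigma^{1/2}/\kappa$ satisfies (2).

Fix a probability measure $\mu$ with full support on $\Gamma$. It defines an inner product on $\prod_tX_t$:
$$\langle v,v'\rangle_\mu=\int(p^\top v_t)(p^\top v'_t)\,d\mu(t,p).$$
Split the time steps recursively into a balanced binary tree of intervals. Each step lies in at most $\ell$ intervals. Write $\mu(I)$ for the mass of the pairs with $t\in I$.

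Let $Y_I$ be the space of deviations that vanish outside $I$. For a leaf, set $Z_I=Y_I$. For an interval with children $I'$ and $I''$, let $Z_I$ be the orthogonal complement of $Y_{I'}+Y_{I''}$ in $Y_I$. Vectors with disjoint supports are orthogonal, so $X$ is the orthogonal sum of the $Z_I$.

We claim that $\dim Z_I\le d$. This is clear for leaves. Otherwise, suppose $v\in Y_I$ has state zero at the first step of the later child $I''$. Its restrictions to $I'$ and $I''$, extended by zero, are then both deviations. Thus $Y_{I'}+Y_{I''}$ has codimension at most $d$ in $Y_I$.

Choose an orthonormal basis $\mathcal B_I$ of each $Z_I$, and set
$$\Sigma=\ell\sum_I\mu(I)\sum_{z\in\mathcal B_I}zz^\top .$$
Then
$$\int p^\top\Sigma_tp\,d\mu=\ell\sum_I\mu(I)\dim Z_I\le\ell^2d .$$

To see that $\Sigma\in\mathcal S$, fix $(t,p)\in\Gamma$ and $v\in D$ with $p^\top v_t=1$. The component $v^I$ of $v$ in $Z_I$ is also the projection of $v\mathbf 1_I$ onto $Z_I$. Hence $\|v^I\|_\mu^2\le\|v\mathbf 1_I\|_\mu^2\le\mu(I)$. Two applications of Cauchy–Schwarz give
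$$1=\sum_{I\ni t}p^\top v^I_t\le\sum_{I\ni t}\Big(\mu(I)\sum_{z\in\mathcal B_I}(p^\top z_t)^2\Big)^{1/2}\le(p^\top\Sigma_tp)^{1/2}.$$

An arbitrary probability measure can be averaged with one of full support, at the price of a factor 2. The payoff is bilinear, and the probability measures on $\Gamma$ form a weakly compact convex set. The minimax theorem therefore gives
$$\inf_{\Sigma\in\mathcal S}\max_{\Gamma}p^\top\Sigma_tp=\max_\mu\inf_{\Sigma\in\mathcal S}\int p^\top\Sigma_tp\,d\mu\le2\ell^2d<\kappa^2. \qquad ∎$$

## Appendix B: Theoretical Analysis

Fix any $g^*\in\mathcal G$. Write $u^*=g^*-g^0$ and $J^*=J(g^*)$.

### B.1 Proof of Lemma 3 and Theorem 1

*No intervention on $\Omega_k$.* Each round starts with $|e_t|\le3\kappa$, and step 4 changes $e_t$ by at most $2\kappa$. A reset therefore discards a vector of norm at most $5\kappa$. The sum $\sum_{i<k}(v^i_t-u^i_t)$ equals the current $e_t$ plus the discarded vectors. On $\Omega_k$, it follows that
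$$(M+k)\,\big|f^k[v]_t-g^k_t\big|\le 3\kappa+5\kappa L+\kappa\le\rho M\le(M+k)\theta_k\rho .$$
So $f^k[v]_t\in\phi^k_t$ for all $t$, which is the first part of Lemma 3. In particular, $F_k$ is convex and nonnegative.

*Averaging.* Put $f^0[v^0]=g^0$ and $F_0(v^0)=MJ(g^0)\le M$. By definition,
$$(M+k)f^k[u^*]=(M+k-1)f^{k-1}[v^{k-1}]+g^* .$$
The sets $\Omega_k$ decrease, and the cost is convex and nonnegative on safe trajectories. Hence
$$F_k(u^*)\le F_{k-1}(v^{k-1})+J^* . \tag{4}$$

*The potential.* Using the values at the end of round $k$, define
$$\Psi_k=\tfrac12\|u^k-u^*\|^2+\tfrac12\|e\|^2+\frac2H\,\mathbb E\sum_t2^{n_t}.$$
Initially $\Psi_0\le\frac12+2\le3$.

Consider steps 2–4, during which the weights are fixed. Abbreviate $v=v^k$, $u=u^k$, $u^-=u^{k-1}$ and $e^+=e+v-u$. Applying both inequalities of (3) at $u^*$ gives
$$F_k(v)-F_k(u^*)\le\langle e^+,e-e^+\rangle+\langle u-u^-,u^*-v\rangle+2\xi .$$
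The two inner products satisfy
$$2\langle e^+,e-e^+\rangle=\|e\|^2-\|e^+\|^2-\|v-u\|^2,$$
$$2\langle u-u^-,u^*-v\rangle=\|u^*-u^-\|^2-\|u^*-u\|^2+\|v-u\|^2-\|v-u^-\|^2 .$$
Thus $F_k(v)-F_k(u^*)$ is at most $2\xi$ plus the decrease of the potential over these steps.

Now consider a reset at $(t,\omega)$, where the old weight is $\lambda=2^{n_t}/(\kappa^2H)$. Since $|u_t-u^*_t|\le2\kappa$, the integrand of the first term of the potential grows by at most $2\lambda\kappa^2$. That of the third grows by $2\lambda\kappa^2$. That of the second falls by more than $\frac92\lambda\kappa^2$. So resets never increase the potential.

Combining these facts with (4) and summing over rounds yields
$$F_k(v^k)+\Psi_k\le M+3+k(J^*+2\xi). \tag{5}$$

*Probability of intervention.* By (5), $\Psi_k\le3K$ for all $k\le K$. Markov's inequality gives
$$\Pr[\omega\notin\Omega_k]\le2^{-L-1}\,\mathbb E\sum_t2^{n_t}\le HK2^{-L}\le\epsilon/8 .$$
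This completes the proof of Lemma 3.

*Cost.* Outside $\Omega_K$, the returned policy is still safe and costs at most 1. By (5), its expected cost is at most
$$\frac{F_K(v^K)}{M+K}+\frac\epsilon8\le J^*+2\xi+\frac{M+3}{K}+\frac\epsilon8\le J^*+\frac\epsilon2 .$$
On $\Omega_K$, write $g^K=f^K[v^K]+\theta_K\rho\Delta$, where $\Delta$ is a deviation with $\Delta_t\in E_t$. Then
$$\frac{g^K+\theta_Kg^0}{1+\theta_K}=\frac{f^K[v^K]+\theta_K(g^0+\rho\Delta)}{1+\theta_K}.$$
The trajectory $g^0+\rho\Delta$ is safe by (1). By convexity, the bound for the symbolic policy is larger by at most $\theta_K\le\epsilon/8$.

Safety follows from Lemma 1. The bound on $K$ follows from Lemma 2 and $L=O(\log\frac{dH}{\rho\epsilon})$.

*Inexact minimization.* If the earlier rounds were $\xi$-accurate, the squared diameter of $\mathcal V$ is at most $2\Psi_{k-1}\le6K$. Suppose an objective is minimized to within $\delta$. Compare the solution with the point a fraction $s$ of the way toward any competitor. Convexity gives the corresponding inequality of (3) with error $\delta/s+3Ks$. This equals $\xi$ for $s=\xi/(6K)$ and $\delta=\xi^2/(12K)$. ∎

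### B.2 Proof of Theorem 2

We use the following form of John's theorem [7]. Every compact $Y\subset\mathbb R^r$ has a subset $Y'$ of at most $r^2$ points such that $\max_Y|\psi|\le\sqrt r\max_{Y'}|\psi|$ for all linear $\psi$.

Following [14], fix an integer $1\le q\le d$ and apply this to $\{x^{\otimes q}:x\in D_t\}$. These tensors lie in a space of dimension
$$r=\binom{d+q-1}{q}\le\min\{d^q,(2ed/q)^q\}.$$
The function $(p^\top x)^q$ is linear in $x^{\otimes q}$. We thus obtain at most $d^{2q}$ points of $D_t$ whose symmetric convex hull contains $D_t/\kappa'$, where $\kappa'=\sqrt{2ed/q}$.

Extend each point to a deviation in $D$. Let $P$ be the symmetric convex hull of all these deviations, over all $t$. Then $P_t\subseteq D_t\subseteq\kappa'P_t$, and $P_t$ has at most $2Hd^{2q}$ vertices. The language of such polytopes has size at most $(dH)^{O(1)}d^{4q}$. For $q=\lfloor\log N/(8\log d)\rfloor$ and large enough $b$, this is at most $N$, and $1\le q\le d$.

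Set $M=\kappa'/\rho$ and deploy the shields $g^k_t+\theta_k\rho P_t$, which are valid by Lemma 1. Take $v^i=u^i$ in every round. For $u\in\mathcal U$, we have
$$f^k[u]_t-g^k_t=\frac{u_t}{M+k}\in\theta_k\rho P_t,$$
so the monitor never intervenes.

Let $u^k$ minimize $F_k(u)=(M+k)J(f^k[u])$ over $\mathcal U$ to within $\epsilon/2$. Summing (4) gives $J(f^K[u^K])\le J^*+\epsilon/2+M/K$. Hence $K=\lceil2M/\epsilon\rceil$ suffices. ∎

### B.3 Proof of Theorem 3

Again take $v^i=u^i$, $u^0=0$ and $F_k(u)=(M+k)J(f^k[u])$. In this proof, let $\|u\|^2=\mathbb E\sum_t\gamma_t|u_t|^2$ and
$$M=\frac1\rho\Big(\frac{6\kappa^2}{\epsilon}\Big)^{1/3},\qquad K=\Big\lceil\frac{3M}\epsilon\Big\rceil,\qquad \beta=\frac{4(M+K)}{(\rho M)^3}.$$
In round $k$, deploy
$$\phi_t=f^k[u^{k-1}]_t+\frac{\rho M}{M+k}E_t .$$
This is a shield by Lemma 1, with $\theta=M/(M+k)$. Each of its points can be visited by following a suitable multiple of a deviation in $E$.

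For each scenario, let $\underline c_t$ be the supremum of the supporting affine functions of $c_t$ at points of $\phi_t\cap\operatorname{int}C_t$. Define $\underline F_k$ by using $\underline c_t$ in place of $c_t$. It is convex, known to the learner, and at most $F_k$. We claim that
$$F_k(u)\le\underline F_k(u)+\tfrac\beta2\|u-u^{k-1}\|^2\qquad\text{for all }u\in\mathcal U. \tag{6}$$

Fix $t$ and $\omega$, and let $y=f^k[u]_t$ and $y'=f^k[u^{k-1}]_t$. By (1), adding $\frac{\rho M}{M+k}(C_t-C_t)$ to either point keeps it in $C_t$. So both are interior points. Since $c_t\in[0,1]$, a subgradient $p$ at either point satisfies
$$|p^\top\Delta|\le\frac{M+k}{\rho M}\qquad\text{for all }\Delta\in C_t-C_t .$$
Also $(M+k)(y-y')\in C_t-C_t$. Taking subgradients $p$ at $y$ and $p'$ at $y'$, we get
$$c_t(y)-\underline c_t(y)\le(p-p')^\top(y-y')\le\frac2{\rho M}.$$
If $|u_t-u^{k-1}_t|\le\rho M$, then $y\in\phi_t$ and the left side is zero. In all cases, it is at most $2|u_t-u_t^{k-1}|^2/(\rho M)^3$. Averaging proves (6).

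Let $u^k$ minimize the right side of (6), with its optimality condition satisfied to within $\epsilon/3$ as in (3). Then
$$F_k(u^k)\le F_k(u^*)+\tfrac\beta2\big(\|u^*-u^{k-1}\|^2-\|u^*-u^k\|^2\big)+\tfrac\epsilon3 .$$
Apply (4), sum over rounds, and use $\|u^*\|\le\kappa$. This gives
$$J(f^K[u^K])\le J^*+\frac MK+\frac{2\kappa^2}{(\rho M)^3}+\frac\epsilon3\le J^*+\epsilon. \qquad ∎$$

## Appendix C: The Hard Instances

We first choose constraints that force small invariants to be conservative.

**Lemma 4.** *Let $\mathcal L$ have size at most $N$, let $m\ge2$ and $\alpha\in(0,1)$, and let $\Pi_\sigma$, $\sigma\in\{\pm1\}^m$, be half-spaces. There is a set $S$ of at most $Q=\lceil(mN+1)/\alpha\rceil$ sign vectors with the following property. Every $\phi\in\mathcal L$ contained in $\bigcap_{\sigma\in S}\Pi_\sigma$ is contained in $\Pi_\sigma$ for all but an $\alpha$ fraction of all sign vectors.*

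**Proof.** By Sauer's lemma, at most $(2^m+1)^N\le e^{mN}$ sets have the form $\{\sigma:\phi\not\subseteq\Pi_\sigma\}$. A set of density above $\alpha$ misses $Q$ independent uniform samples with probability at most $e^{-\alpha Q}$. By a union bound, some sample hits all such sets. ∎

Both lower bounds use the same coupling. The cost is a maximum that includes $K+1$ independent random affine *pieces*. Let $c^k$ be the cost with the pieces after the $k$-th deleted. Fix the learner's random bits, and consider the *truncated run*, in which round $k$ is answered according to $c^k$. In this run:

- the $k$-th shield is independent of pieces $k,\dots,K+1$;
- the trajectories of round $k$ are independent of pieces $k+1,\dots,K+1$;
- the output is independent of piece $K+1$.

Suppose that, for each $k$, the deleted pieces are strictly below $c^k$ at every point observed in round $k$. Then $c$ and $c^k$ agree near those points. By induction, the true run equals the truncated run.

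### C.1 Proof of Theorem 5

Let $m=\lfloor(d-1)/(K+1)\rfloor$ and $\alpha=1/(40d^2)$. Take $Q$ from Lemma 4 and set $\tau=\sqrt{2\ln(2Q/\alpha)/m}$. For small enough $b_0$, the hypothesis gives $m\ge2$ and $\tau K\le1/8$.

The state is zero, and the action contains blocks $z_1,\dots,z_{K+1}\in\mathbb R^m$. For each $j$, apply Lemma 4 to the half-spaces $\sigma^\top z_j\le\tau m$ to obtain $S_j$. The safe set confines all coordinates to $[-1,1]$ and requires $|\sigma^\top z_j|\le\tau m$ for $\sigma\in S_j$. It is symmetric, so the zero policy has margin $1/2$.

Draw independent uniform sign vectors $\sigma_1,\dots,\sigma_{K+1}$, and set
$$c=\tfrac12\max_j\big(1-\sigma_j^\top z_j/m-3\tau(j-1)\big).$$
This lies in $[0,1]$ on the safe set. Consider the following events in the truncated run.

1. For $j\ge k$, we have $|\sigma_j^\top z_j|\le\tau m$ throughout the $k$-th invariant. By Lemma 4, each pair $(j,k)$ fails with probability at most $2\alpha$.
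2. The action with $z_j=\sigma_j$ for all $j$ is safe. By Hoeffding's inequality, each block fails with probability at most $2Qe^{-\tau^2m/2}=\alpha$.
3. The output satisfies $\sigma_{K+1}^\top z_{K+1}\le\tau m$. By Hoeffding's inequality, this fails with probability at most $\alpha$.

All of them hold with probability at least $1-4d^2\alpha=9/10$. By the first, piece $k$ strictly exceeds every later piece on the $k$-th invariant, so the two runs coincide. By the second, the optimal cost is zero. By the third, the output costs at least $\frac12(1-\tau-3\tau K)\ge\frac14$. ∎

### C.2 Proof of Theorem 4

Placing the blocks at different times lets each one use a constant fraction of the dimension. Hiding the useful blocks among many useless ones adds the factor $1/(\rho\epsilon)$.

*Parameters.* Let
$$m=\Big\lfloor\frac{d-3}2\Big\rfloor,\qquad R=\frac1{4\epsilon}\ge3,\qquad q=\Big\lfloor\frac R{8\rho}\Big\rfloor\ge\frac1{64\rho\epsilon},\qquad \alpha=\frac1{q\sqrt m}.$$
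Take $Q$ from Lemma 4, and set
$$\tau=\sqrt{\frac{2\ln(32Q)}m},\qquad \eta=\frac\tau q\ge\alpha,\qquad n=\lceil5\eta^{-2}\ln(50TK)\rceil .$$
For small enough $b_0$, the hypotheses give $m\ge2$, $\tau\le1/16$ and $\eta K\le1/32$.

*The system.* The state is $(y,\lambda,z)\in\mathbb R^{2+m}$ and starts at zero. The action is $(\lambda',z')\in\mathbb R^{1+m}$, padded with an unused coordinate if necessary. Apply Lemma 4 to the half-spaces
$$\Pi_\sigma=\{\sigma^\top z'\le\tau m\lambda'\}$$
to obtain $S$.

An episode consists of $K+1$ *groups*. Each group has $n$ *windows*, and each window has $q$ *slots*. A slot is one choice step followed by one or more check steps.

A choice step copies $(\lambda',z')$ into $(\lambda,z)$ and adds $\lambda'/R$ to $y$. At the first slot of a window, it instead sets $y=\lambda'/R$. Check steps leave the state unchanged. These dynamics are linear.

At every step, all coordinates must lie in $[-1,1]$. Each check step also requires $\|z\|_\infty\le\lambda$. Together, the check steps of a slot impose
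$$|\sigma^\top z|\le\tau m\lambda\qquad\text{for all }\sigma\in S .$$
We may impose these in one step, or use one step for each $\sigma$. The two choices give the two forms of the theorem.

Call the sum of the values $\lambda'$ chosen in a window its *load*. A safe trajectory has $0\le\lambda'\le1$ at choice steps, and all its loads are at most $R$.

*The margin.* The initial policy always plays $(4\rho,0)$, so $0\le y\le4\rho q/R\le1/2$. Adding an element of $\rho(C_t-C_t)$ changes each coordinate by at most $2\rho$. The box constraints still hold, because $\rho\le1/6$. At a check step, the perturbed point has $\lambda\ge2\rho$, $\|z\|_\infty\le2\rho$, and $|\sigma^\top z|\le2\rho\tau m$ for each $\sigma$ imposed there. So (1) holds.

*The cost.* Independently in each window, mark a uniform slot and draw a uniform sign vector $\sigma$. The window's *score* is
$$\sigma^\top z'/m-\tau\lambda',$$
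evaluated at the choice step of the marked slot. On safe trajectories, scores lie in $[-2,1]$. Let $\psi_j$ be the average score in group $j$, and let $\Lambda$ be the largest load. Define
$$c=\frac1R\max\Big\{\Lambda-1,\ \max_{j\le K+1}\big(1-\psi_j-8\eta(j-1)\big)\Big\}.$$
This function is convex. On safe trajectories, the first piece is nonnegative and every piece is at most $3\le R$. Hence $c\in[0,1]$.

*Concentration.* Each event below concerns an average of $n$ conditionally independent variables in the truncated run. By Hoeffding's inequality, each fails with probability at most $\exp(-2n\eta^2/9)$.

1. *For each $k$, every trajectory permitted by shield $k$ has $\psi_k\le2\eta$.* At a choice step, inductiveness forces $\phi_t\subseteq\Pi_\sigma$ for all $\sigma\in S$, since the chosen action must survive the check steps. By Lemma 4, a window's random $\sigma$ has $\phi_t\not\subseteq\Pi_\sigma$ at its marked slot with probability at most $\alpha\le\eta$. So at most a $2\eta$ fraction of the windows in group $k$ are of this kind. They score at most 1, and all others score at most 0.

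2. *If a trajectory played in round $k$ has $\Lambda\le4$, then $\psi_j\ge-5\eta$ for each $j>k$.* Given the trajectory, the expected score of a window in group $j$ is $-\tau/q$ times its load. This is at least $-4\eta$.

3. *The output has $\psi_{K+1}\le\eta$.* Its expected scores in that group are nonpositive.

4. *Some safe trajectory has $\Lambda\le1$ and all $\psi_j\ge3/4$.* Play $(1,\sigma)$ at each marked slot if this passes the checks, and play zero everywhere else. The checks fail with probability at most $2Qe^{-\tau^2m/2}=1/16$. Each expected score is therefore at least $\frac{15}{16}(1-\tau)\ge\frac78$, and $\eta\le\frac1{16}$.

There are at most $5TK$ individual events. By the choice of $n$, all hold with probability at least $9/10$. Assume that they do.

*Conclusion.* Consider a trajectory played in round $k$. If $\Lambda>4$, the term $\Lambda-1$ strictly exceeds every piece. Otherwise, events 1 and 2 show that piece $k$ exceeds each piece $j>k$ by
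$$\psi_j-\psi_k+8\eta(j-k)\ge\eta>0 .$$
So the true run equals the truncated run.

By event 3, the output costs at least $(1-\eta-8\eta K)/R\ge11/(16R)$. By event 4, the optimum is at most $1/(4R)$. The error is at least $7/(16R)=7\epsilon/4>\epsilon$. ∎
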